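# Entropy-minimizing Mechanisms for Linear Gaussian Systems: A Duality between Differential Privacy and Channel Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—How little entropy can an $\epsilon$-differentially private mechanism, in the metric sense, leave in correlated data? For nondegenerate Gaussian data we answer this question up to a universal constant factor in $\epsilon$, for every dimension, covariance and norm. The largest possible entropy reduction is the capacity of a dual Gaussian channel whose input is confined to the dual ball of radius $\epsilon$. For the $\ell_1$-norm it is given by a determinant maximization, up to a factor 21 in $\epsilon$. We then consider the trajectory of a discrete-time linear feedback system with Gaussian initial state and disturbances. The dual channel is the adjoint system with bounded inputs, and for the $\ell_1$-norm the least entropy rate obeys a water-filling formula, up to the same factor. The lower bounds on entropy hold for all causal mechanisms and feedback laws. The matching mechanism reports at the end of the horizon.

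## I. INTRODUCTION

Differential privacy [1] limits the effect of the data on the law of a randomized output. In its metric version [2], the log-likelihood of each output must be $\epsilon$-Lipschitz in the data. Wang, Huang, Mitra and Dullerud [3], [4] proposed to measure the cost of this requirement by entropy. They showed that Laplace noise is the entropy-minimizing noise for the $\ell_1$-norm, and applied this to an adversary who filters the output of a linear feedback system. For other norms the analogue is $K$-norm noise [5], whose entropy is determined by the volume of the unit ball [6].

These results make no use of a prior. However, the trajectory of a randomly disturbed system has a prior that is broad in some directions and narrow in others, and a good mechanism must decide where to spend its budget. Work on such systems has optimized or evaluated particular linear mechanisms [7], [8]. General bounds on the mutual information of private mechanisms, such as those of [9], do not depend on the covariance. To our knowledge, the optimum over all mechanisms has not been determined, even up to constants.

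We determine it for Gaussian data. Let $X$ have covariance $\Sigma=G^TG\succ0$, and let $H^*(\epsilon)$ be the infimum of $H(X\mid Y)$ over the outputs $Y$ of all $\epsilon$-differentially private mechanisms. Let $C_\epsilon$ be the capacity of the channel

$$v\mapsto Gv+Z,\qquad \|v\|_*\le\epsilon,$$

where $Z$ is standard Gaussian noise and $\|\cdot\|_*$ is the dual norm. The main result is

$$C_{\epsilon/10}\le H(X)-H^*(\epsilon)\le C_{\kappa\epsilon},\tag{1}$$

where $\kappa$ is a universal constant.

The constants in (1) multiply only $\epsilon$. There is no additive error and no factor in front of the information. For large $\epsilon$, the two quantities are governed by the volumes of the unit ball and of its polar. Thus (1) is a dimension-free analogue of the Santaló and Bourgain–Milman inequalities [10]. The closest geometric result we know is the duality of covering numbers of Artstein, Milman and Szarek [11], which loses a factor in front of the logarithm as well as in the scale.

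Section II collects the preliminaries. Section III proves (1) for one-shot queries and evaluates it for the $\ell_1$-norm. Section IV describes the feedback system. Section V derives its least entropy, and shows that independent noise on each sample can be suboptimal by an unbounded factor. Section VI concludes.

## II. PRELIMINARIES

### A. Notations

The Euclidean norm is $|\cdot|$, and logarithms are natural. A *contraction* is a matrix of operator norm at most one. The orthogonal projection onto a subspace $F$ is $P_F$. The symbol $Z$ denotes a standard Gaussian vector, independent of the other variables unless stated otherwise.

A *body* is a nonempty compact convex set $L=-L\subset\mathbb R^N$, possibly with empty interior. We put $\|x\|_L=\max_{v\in L}v\cdot x$. Every seminorm equals $\|\cdot\|_K$, where $K$ is its dual ball.

### B. Differential Privacy

**Definition 1:** A mechanism $\mathcal M$ on $\mathbb R^N$, with any output space, is *$L$-private* if

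$$\mathbb P[\mathcal M(x)\in O]\le e^{\|x-x'\|_L}\,\mathbb P[\mathcal M(x')\in O]$$

for all $x,x'$ and all measurable $O$. It is *$\epsilon$-differentially private* for $\|\cdot\|_K$ if it is $\epsilon K$-private.

An $L$-private mechanism has densities $p(y\mid x)$ with respect to the law of $\mathcal M(0)$. By choosing them at rational $x$ and extending by continuity, we may assume that every $\ln p(y\mid\cdot)$ is 1-Lipschitz for $\|\cdot\|_L$. Equivalently, its gradient lies in $L$ almost everywhere.

### C. Entropy

We write $H$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information.

**Definition 2:** For a standard Gaussian $X$, let $I^*(L)$ be the supremum of $I(X;\mathcal M(X))$ over all $L$-private mechanisms.

**Definition 3:** For a bounded random vector $\Theta$, let

$$J(\Theta)=I(\Theta;\Theta+Z),\qquad \Gamma(\Theta)=\mathbb E\,\mathrm{Cov}(\Theta\mid\Theta+Z).$$

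The *capacity* and the *risk* of $L$ are

$$C(L)=\sup_{\Theta\in L}J(\Theta),\qquad R(L)=\sup_{\Theta\in L}\mathrm{tr}\,\Gamma(\Theta).$$

Since Gaussians maximize entropy,

$$J(\Theta)=H(\Theta+Z)-H(Z)\le\tfrac12\ln\det(I+\mathrm{Cov}\,\Theta)\le\tfrac12\mathbb E|\Theta|^2.\tag{2}$$

Both $C(tL)$ and $R(tL)$ are nondecreasing in $t$, and both are $O(t^2)$ as $t\to0$. By lower semicontinuity of mutual information, finitely supported inputs suffice in the definition of $C(L)$.

We use four published results.

* **Information and estimation** [12]. We have $\frac{d}{dt}J(t\Theta)=t\,m(t)$, where $m(t)=\mathbb E|\Theta-\mathbb E[\Theta\mid t\Theta+Z]|^2$ is nonincreasing in $t>0$.
* **Inverse logarithmic Sobolev inequality** [13]. If $X$ has density $e^{-\psi}$ with $\psi$ smooth and strongly convex, then
$$H(Z)-H(X)\ge\tfrac12\mathbb E\ln\det\nabla^2\psi(X).\tag{3}$$
* **Bourgain–Milman inequality** [10], with the constant of [14]. A body $L\subset\mathbb R^d$ with nonempty interior and its polar $L^\circ=\{x:\|x\|_L\le1\}$ satisfy
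$$\mathrm{vol}(L)\,\mathrm{vol}(L^\circ)\ge\pi^d/d!.\tag{4}$$
* **Stam's inequality** [15], after a linear change of variables. If $X$ has finite variance, a positive locally Lipschitz density and a finite Fisher information matrix $\mathcal F$, then
$$H(X)\ge H(Z)-\tfrac12\ln\det\mathcal F.\tag{5}$$

## III. ENTROPY ANALYSIS FOR ONE-SHOT QUERIES OF GAUSSIAN DATA

**Problem 1:** Given $X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma=G^TG\succ0$ and $G$ square, find

$$H^*(\epsilon)=\inf H(X\mid\mathcal M(X)),$$

subject to $\mathcal M$ being $\epsilon$-differentially private for $\|\cdot\|_K$.

Write $X=\mu+G^TX_0$ with $X_0$ standard Gaussian. Since $\|G^Tx\|_K=\|x\|_{GK}$,

$$H^*(\epsilon)=H(X)-I^*(\epsilon GK),\qquad C_\epsilon=C(\epsilon GK).\tag{6}$$

It therefore suffices to compare $I^*(L)$ with $C(L)$ for an arbitrary body $L$.

### A. The Dual Channel

**Lemma 4:** Let $S$ be a contraction and $P$ an orthogonal projection.

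(i) We have $C(SL)\le C(L)$. For $t\ge1$,

$$C(tL)\le t^2C(L),\qquad R(tL)\le t^2R(L),\qquad C(tL)-C(L)\le\tfrac{t^2-1}{2}R(L).$$

(ii) For bounded $\Theta$, we have $J(\Theta)-J\big((I-\tfrac12P)\Theta\big)\ge\tfrac38\,\mathrm{tr}(P\,\Gamma(\Theta))$.

(iii) For $a,b>0$ and $\Theta\in bL$,

$$J(\Theta)-J(S\Theta)\le C((a+b)L)-C(aSL).$$

(iv) We have $\tfrac38R(L)\le C(3L)-C(L)$ and $R(SL)\le20R(L)$.

**Proof:** (i) The output $S\Theta+Z$ can be simulated from $\Theta+Z$ by applying $S$ and adding Gaussian noise of covariance $I-SS^T$. This gives the first claim. The others follow from $J(t\Theta)=\int_0^t s\,m(s)\,ds$, the identity $\mathrm{tr}\,\Gamma(t\Theta)=t^2m(t)$, and the monotonicity of $m$.

(ii) Apply the derivative formula to $P\Theta$, conditionally on $(I-P)(\Theta+Z)$. The difference equals $\int_{1/2}^1t\,\bar m(t)\,dt$, where $\bar m(t)\ge\bar m(1)=\mathrm{tr}(P\,\Gamma(\Theta))$.

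(iii) Let $\Theta'\in aL$ be independent of $\Theta$. By the simulation in (i),

$$\begin{aligned}J(\Theta'+\Theta)-J(\Theta)&=I(\Theta';\Theta'+\Theta+Z)\\&\ge I(\Theta';S\Theta'+S\Theta+Z)\\&=J(S\Theta'+S\Theta)-J(S\Theta)\ \ge\ J(S\Theta')-J(S\Theta).\end{aligned}$$

Convexity gives $\Theta'+\Theta\in(a+b)L$. Now take the supremum over $\Theta'$.

(iv) The first claim follows from (ii) with $P=I$ and (iii) with $S=I/2$, $a=2$, $b=1$. Next, (iii) with $a=3$, $b=1$ gives $C(L)-C(SL)\le C(4L)-C(3SL)$. Hence

$$\tfrac38R(SL)\le C(3SL)-C(SL)\le C(4L)-C(L)\le\tfrac{15}2R(L).\qquad\blacksquare$$

### B. The Mechanism

The mechanism proceeds in rounds. Each round is an exponential mechanism [16] that outputs an *input* of the dual channel. It closes at least half of the gap between the information already released and the information that this input carries through the dual channel. A halving recursion of similar flavor appears in Kuperberg's volume estimate [17].

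**Lemma 5:** Let $X$ have density $e^{-\psi}$, where $\psi$ is smooth with bounded Hessian and $\nabla^2\psi\succeq I$. Let $\pi$ be a finitely supported law on $aL$. There is a $2aL$-private mechanism whose output $\Theta$ on input $X$ has law $\pi$ and satisfies

$$H(Z)-H(X\mid\Theta)\ge\tfrac12J(\Theta)+\tfrac12\big(H(Z)-H(X)\big).\tag{7}$$

Every posterior density of $X$ again satisfies the hypotheses.

**Proof:** For $\theta$ in the support of $\pi$, put

$$p(\theta\mid x)=e^{\theta\cdot x+w_\theta-b(x)},\qquad b(x)=\ln\sum_\theta e^{\theta\cdot x+w_\theta}.$$

Choose $w$ to minimize $\mathbb E\,b(X)-\sum_\theta\pi_\theta w_\theta$. This function is unchanged when a constant is added to $w$, and it tends to infinity with $\max w-\min w$. So a minimizer exists. The vanishing of the gradient there says that $\Theta$ has law $\pi$.

We have $\nabla b(x)=\mathbb E[\Theta\mid X=x]\in aL$. Thus $\nabla_x\ln p(\theta\mid x)\in2aL$, which proves privacy.

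The negative logarithm of each posterior density has Hessian

$$\nabla^2\psi(x)+\nabla^2b(x)=\nabla^2\psi(x)+\mathrm{Cov}(\Theta\mid X=x).$$

This proves the last assertion. Apply (3) to each posterior, average over $\Theta$, and use (2) conditionally on $X$:

$$\begin{aligned}H(Z)-H(X\mid\Theta)&\ge\tfrac12\mathbb E\ln\det\big(I+\mathrm{Cov}(\Theta\mid X)\big)\\&\ge I(\Theta;\Theta+Z\mid X)\ \ge\ J(\Theta)-I(\Theta;X).\end{aligned}$$

Substituting $I(\Theta;X)=H(X)-H(X\mid\Theta)$ gives (7). $\blacksquare$

**Lemma 6:** For every body, $I^*(L)\ge C(L/10)$.

**Proof:** Put $a=1/10$, $a_1=3a$, and $a_j=2^{2-j}a$ for $j\ge2$. Start from the standard Gaussian prior and run $k$ rounds with amplitudes $a_k,\dots,a_1$, in this order. In each round, apply Lemma 5 to the current posterior, with a law $\pi$ that nearly attains $C(a_jL)$.

The log-likelihoods of the rounds add, and $\sum_j2a_j\le10a=1$. So the transcript is $L$-private. Iterating (7) and letting $k\to\infty$ gives

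$$I^*(L)\ge\sum_{j\ge1}2^{-j}C(a_jL).$$

Let $\delta=C(3aL)-C(aL)$. For $b\le a$, Lemma 4(iii) with $S=I/2$ gives

$$C(bL)-C(bL/2)\le C((2a+b)L)-C(aL)\le\delta.$$

Thus $C(a_jL)\ge C(aL)-(j-2)\delta$ for all $j\ge1$. Since $\sum_{j\ge1}2^{-j}(j-2)=0$, the lemma follows. $\blacksquare$

### C. The Lower Bound on Entropy

We bound $I^*$ in two ways. The first bound loses a factor, and the second loses a constant per dimension. We then split the space so that both losses are $O(R(L))$.

**Lemma 7:** For every body,

$$I^*(L)\le4\int_0^1R(tL)\,\frac{dt}t.$$

**Proof:** We use Föllmer's representation of entropy (see [18]). Let $X=B_1$ for a standard Brownian motion $B$, and let $Y$ be the output of an $L$-private mechanism. For $s<1$ put

$$p_s(y\mid x)=\mathbb E\,p(y\mid x+B_1-B_s).$$

Averaging preserves privacy, so $\nabla\ln p_s\in L$. Itô's formula for $p_s\ln p_s$ along $B$, integrated over $y$, gives

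$$I(X;Y)=\tfrac12\int_0^1\mathbb E|\nabla\ln p_s(Y\mid B_s)|^2\,ds.\tag{8}$$

Fix $s$ and put $t=\sqrt{1-s}$. The vector $\xi=(B_1-B_s)/t$ is standard Gaussian. Gaussian integration by parts gives

$$W:=\mathbb E[\xi\mid B_s,Y]=t\,\nabla\ln p_s(Y\mid B_s)\in tL.$$

Let $V=W/\sqrt2+Z$, so that $\mathbb E[W\mid V]=\mathbb E[\xi\mid V]$. A law with mean $u$ has relative entropy at least $|u|^2/2$ with respect to the standard Gaussian. Therefore, by (2),

$$\mathbb E\big|\mathbb E[W\mid V]\big|^2\le2I(\xi;V)\le2I(W;V)\le\tfrac12\mathbb E|W|^2.$$

It follows that $R(tL)\ge\mathrm{tr}\,\Gamma(W/\sqrt2)\ge\frac14\mathbb E|W|^2$. Substitute this into (8) and change the variable from $s$ to $t$. $\blacksquare$

**Lemma 8:** For every body $L\subset\mathbb R^d$, we have $I^*(L)\le C(\sqrt2L)+5d$.

**Proof:** Let $\tilde L$ be the sum of $L$ and the Euclidean ball of radius $\sqrt d$. Let $\xi$ be uniform on $d\tilde L^\circ$ and independent of $(X,Y)$, and put $U=X+\xi$. Then $\|\xi\|_L\le d$ and $|\xi|^2\le d$. By privacy,

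$$I(X;Y\mid U)\le\mathbb E\ln\frac{p(Y\mid X)}{p(Y\mid U)}\le d.$$

Since $\mathbb E|U|^2\le2d$, inequality (4) and $d^d\ge d!$ give

$$I(X;U)=H(U)-\ln\mathrm{vol}(d\tilde L^\circ)\le\tfrac d2\ln(4\pi e)-d\ln\pi+\ln\mathrm{vol}(\tilde L).$$

Write a uniform point of $\tilde L$ as $\Theta+\eta$, where $\Theta$ is its nearest point in $L$ and $|\eta|^2\le d$. The output $\Theta+\eta+Z$ can be formed from observations of $\sqrt2\Theta$ and $\sqrt2\eta$ in independent standard noises. Hence

$$\ln\mathrm{vol}(\tilde L)-\tfrac d2\ln(2\pi e)\le J(\Theta+\eta)\le J(\sqrt2\Theta)+J(\sqrt2\eta)\le C(\sqrt2L)+d.$$

Adding these bounds gives

$$I(X;Y)\le I(X;U)+I(X;Y\mid U)\le C(\sqrt2L)+(3+\tfrac32\ln2)d.\qquad\blacksquare$$

The next lemma shows that estimation error which is spread thinly over many directions must grow when the body is dilated. Its projection argument is modeled on proofs of Fisher information inequalities such as [19].

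**Lemma 9:** Let $\Theta\in L$, and let $m$ be the sum of those eigenvalues of $\Gamma=\Gamma(\Theta)$ that are at most $1/9$. Then $R(27L)\ge3m$.

**Proof:** Let $P$ project onto the corresponding eigenspaces. Take independent copies $\Theta_1,\dots,\Theta_{81}$ of $\Theta$ and independent standard Gaussian vectors $Z,Z_1',\dots,Z_{81}'$. Define

$$Z_i=\tfrac13Z+\tfrac{\sqrt8}3Z_i',\qquad \Xi=\tfrac13\sum_i\Theta_i\in27L,\qquad V=\Xi+Z,$$

$$e_i=P\big(\Theta_i-\mathbb E[\Theta_i\mid\Theta_i+Z_i]\big).$$

Then $\mathbb E|e_i|^2=m$. The vector $V-\frac13(\Theta_i+Z_i)$ is independent of $(\Theta_i,Z_i)$, because $Z-\frac13Z_i$ is independent of $Z_i$. Hence $\mathbb E[e_i\mid V]=0$, and

$$\mathbb E\Big[\big(\Xi-\mathbb E[\Xi\mid V]\big)\cdot\sum_ie_i\Big]=\tfrac13\sum_i\mathbb E[\Theta_i\cdot e_i]=27m.\tag{9}$$

Let $g(z)=\mathbb E[e_1\mid Z_1=z]$, and let $g_l$ be its Hermite component of degree $l$. We have $g_0=0$ and $\sum_l\mathbb E|g_l|^2\le m$. Since $e_1$ is uncorrelated with $\Theta_1+Z_1$,

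$$\mathbb E[e_1Z_1^T]=-\mathbb E[e_1\Theta_1^T]=-P\Gamma.$$

Thus $\mathbb E|g_1|^2=\mathrm{tr}(P\Gamma^2)\le m/9$.

For $i\ne j$, the vectors $Z_i$ and $Z_j$ have correlation $1/9$. Mehler's formula gives

$$\mathbb E[e_i\cdot e_j]=\mathbb E[g(Z_i)\cdot g(Z_j)]=\sum_l9^{-l}\,\mathbb E|g_l|^2\le\tfrac{2m}{81}.$$

Therefore $\mathbb E|\sum_ie_i|^2\le81m+162m=243m$. By (9) and the Cauchy–Schwarz inequality, $\mathrm{tr}\,\Gamma(\Xi)\ge3m$. $\blacksquare$

**Lemma 10:** For every body $L$ there is a subspace $F$ such that

$$\dim F\le2160\,R(L),\qquad \int_0^1R(tP_{F^\perp}L)\,\frac{dt}t\le4\cdot10^5\,R(L).$$

**Proof:** Among symmetric matrices $0\prec T\preceq I$, choose a minimizer of

$$\Phi(T)=C(TL)-\tfrac1{72}\log_2|\det T|.$$

One exists, because $\Phi$ is lower semicontinuous and tends to infinity as $\det T\to0$. Capacity is invariant under orthogonal maps, so $T$ also minimizes $\Phi$ among all invertible contractions. Put $L'=TL$ and $r=R(L')$. By Lemma 4(iv), $r\le20R(L)$.

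Let $0<t\le1$ and $\Theta\in tL'$. Let $P$ project onto the eigenspaces of $\Gamma=\Gamma(\Theta)$ with eigenvalues above $1/9$, and put $S=I-P/2$. The inequality $\Phi(ST)\ge\Phi(T)$ gives

$$C(L')-C(SL')\le\tfrac1{72}\,\mathrm{rank}\,P\le\tfrac18\mathrm{tr}(P\Gamma).$$

By parts (ii), (iii) and (i) of Lemma 4,

$$\tfrac38\mathrm{tr}(P\Gamma)\le C((1+t)L')-C(SL')\le\tfrac32\,t\,r+\tfrac18\mathrm{tr}(P\Gamma).$$

So the eigenvalues above $1/9$ sum to at most $6\,t\,r$. Lemma 9 bounds the remaining ones, and we obtain

$$R(tL')\le6\,t\,r+\tfrac13R(27tL').$$

Integrate this against $dt/t$ on $(0,1]$. The finite number $\alpha=\int_0^1R(tL')\,dt/t$ satisfies

$$\alpha\le6r+\tfrac13\Big(\alpha+\int_1^{27}t\,r\,dt\Big),$$

and hence $\alpha\le191r$.

Let $F$ be spanned by the eigenvectors of $T$ with eigenvalues at most $1/2$. Then $(I+P_F)T$ is a contraction. Comparing it with $T$ and using Lemma 4(i) gives

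$$\tfrac1{72}\dim F\le C((I+P_F)L')-C(L')\le C(2L')-C(L')\le\tfrac32r.$$

This is the first claim.

Finally, $P_{F^\perp}L$ is the image of $2L'$ under the contraction $\frac12P_{F^\perp}T^{-1}$. So $R(tP_{F^\perp}L)\le80R(tL')$ by Lemma 4(i) and (iv). The integral in the statement is thus at most $80\cdot191\cdot20\,R(L)$. $\blacksquare$

**Theorem 11:** There is a universal constant $\kappa$ such that, for every nondegenerate Gaussian vector $X$, every seminorm and every $\epsilon>0$,

$$H(X)-C_{\kappa\epsilon}\le H^*(\epsilon)\le H(X)-C_{\epsilon/10}.$$

Moreover, $\frac1{100}C_\epsilon\le H(X)-H^*(\epsilon)\le108\,C_\epsilon$.

**Proof:** By (6), we may work with a standard Gaussian $X$ and the body $L=\epsilon GK$. The upper bound on $H^*$ is Lemma 6.

For the lower bound, take $F$ from Lemma 10, and let $Y$ be the output of an $L$-private mechanism. Then

$$I(X;Y)=I(P_{F^\perp}X;Y)+I(P_FX;Y\mid P_{F^\perp}X).$$

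The two components of $X$ are independent standard Gaussians. Averaging over $P_FX$ gives a $P_{F^\perp}L$-private mechanism on $F^\perp$. Fixing $P_{F^\perp}X$ gives a $P_FL$-private mechanism on $F$. Apply Lemma 7 to the first term and Lemma 8 to the second. With Lemma 10 and $C(\sqrt2P_FL)\le C(3L)$, this gives

$$I^*(L)\le C(3L)+2\cdot10^6\,R(L).$$

By Lemma 4(iv), for every $j\ge0$,

$$C(3^{j+1}L)-C(3^jL)\ge\tfrac38R(3^jL)\ge\tfrac38R(L).$$

So a universal number of triplings absorbs the error term, and $I^*(L)\le C(\kappa L)$.

For the last assertion, Lemmas 7 and 4(iv) give

$$I^*(L)\le\tfrac{32}3\int_0^1\big(C(3tL)-C(tL)\big)\frac{dt}t=\tfrac{32}3\int_1^3C(tL)\frac{dt}t\le12\,C(3L).$$

By Lemma 4(i), $C(3L)\le9C(L)$ and $C(L/10)\ge C(L)/100$. $\blacksquare$

**Remark 12:** It is known that $C(L)$ is within universal factors of $\inf_{r>0}[r^2+\ln\mathsf N(L,r)]$, where $\mathsf N(L,r)$ is the Euclidean covering number; see [20]. Theorem 11 gives the same formula for $I^*(L)$. The value of $\kappa$ produced by our proof is very large. For the $\ell_1$-norm we next obtain moderate constants and a computable answer.

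### D. The $\ell_1$-norm

**Problem 2:** Find

$$W(\epsilon)=\max\ \tfrac12\ln\det(I+GQG^T),$$

subject to $Q\succeq0$ and $Q_{ii}\le\epsilon^2$ for every $i$.

This convex program gives the capacity of the dual channel when the bound $|v_i|\le\epsilon$ is imposed only in mean square. The next lemma shows that Shannon's scalar peak-power factor $\pi e/2$ [21] suffices for every matrix $G$. The proof uses the transport method of Barthe [22] and Rioul [23].

**Lemma 13:** For the $\ell_1$-norm, $C_{\epsilon\sqrt{\pi e/2}}\ge W(\epsilon)$.

**Proof:** Rescale $G$ so that $\epsilon=1$. Let $Q$ be optimal. By monotonicity we may take $Q_{ii}=1$. Put $M=I+GQG^T$. The Karush–Kuhn–Tucker conditions give a diagonal matrix $D\succeq G^TM^{-1}G\succ0$ with $DQ=G^TM^{-1}GQ$. Hence

$$Q\Sigma=D^{-1}G^T(I-M^{-1})G.$$

This is a positive diagonal matrix times a positive semidefinite one, so all its principal minors are nonnegative. Consequently

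$$q(\lambda)=\det\big(I+G\,\mathrm{diag}(\lambda)\,QG^T\big)=\det\big(I+\mathrm{diag}(\lambda)\,Q\Sigma\big)$$

is a polynomial with nonnegative coefficients and constant term 1. In particular, $\ln q$ is a convex function of $(\ln\lambda_i)_i$.

Let $g\sim\mathcal N(0,Q)$ and $\phi(s)=\sqrt e\int_0^se^{-t^2/2}dt$. We use the input $v_i=\phi(g_i)$. It satisfies $|v_i|\le\sqrt{\pi e/2}$ and $\mathbb E\ln\phi'(g_i)=0$.

Put $U=Gg+Z\sim\mathcal N(0,M)$. Gaussian regression gives

$$g=QG^TM^{-1}U+g',\qquad Z=M^{-1}U-Gg',$$

with $g'$ independent of $U$. For fixed $g'$, the output $V=Gv+Z$ is a smooth function of $U$ with Jacobian matrix

$$\big(I+G\,\mathrm{diag}(\phi'(g_i))\,QG^T\big)M^{-1}.$$

This function is injective. Indeed, by the mean value theorem for each $\phi(g_i)$, its increments are given by matrices of the same form, and $q>0$ on the positive orthant. A change of variables and Jensen's inequality now give

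$$H(V)\ge H(V\mid g')=H(U)+\mathbb E\ln q(\phi'(g))-\ln q(1,\dots,1)\ge H(U).$$

Subtracting $H(Z)$ proves the lemma. $\blacksquare$

**Theorem 14:** For every nondegenerate Gaussian vector $X$, the $\ell_1$-norm and every $\epsilon>0$,

$$H(X)-W(\epsilon)\le H^*(\epsilon)\le H(X)-W(\epsilon/21).$$

**Proof:** The upper bound follows from Lemmas 6 and 13, since $10\sqrt{\pi e/2}<21$.

The lower bound is an instance of Efroimovich's inequality (see [24]). The score $s=\nabla_x\ln p(Y\mid X)$ satisfies $|s_i|\le\epsilon$ and $\mathbb E[s\mid X]=0$. So $Q=\mathbb E[ss^T]$ is feasible in Problem 2, and the Fisher information matrix of the posterior has mean $\Sigma^{-1}+Q$. By (5) and concavity of $\ln\det$,

$$H(X\mid Y)\ge H(Z)-\tfrac12\ln\det(\Sigma^{-1}+Q)\ge H(X)-W(\epsilon).\tag{10}$$

$\blacksquare$

## IV. DIFFERENTIAL PRIVACY OF A LINEAR GAUSSIAN FEEDBACK SYSTEM

Consider the plant

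$$x(t+1)=Ax(t)+Bu(t)+w(t+1),\qquad x(t)\in\mathbb R^n.$$

The initial state is Gaussian with covariance $\Omega_0\succ0$. The disturbances $w(t)\sim\mathcal N(0,\Omega)$, with $\Omega\succ0$, are independent of it and of each other. We write $\Omega_t=\Omega$ for $t\ge1$. No stability is assumed.

At time $t$, a mechanism draws a report $z(t)$ from a density, with respect to a fixed measure, that depends on $x(0),\dots,x(t)$ and on the earlier reports. The controller computes $u(t)$ from $z(0),\dots,z(t)$ by a public, possibly nonlinear, rule. The adversary observes all reports.

Fix a horizon $\tau$, and let $x$ and $z$ collect the states and reports at times $0,\dots,\tau-1$. Let $p(z\mid x)$ be the product of the $\tau$ densities. Let $\|\cdot\|$ be a seminorm on trajectories, for example $\|x(0)\|_1$, $\sum_t\|x(t)\|_1$ or $\max_t|x(t)|$.

**Definition 15:** The mechanism is $\epsilon$-differentially private up to time $\tau$ if

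$$p(z\mid x)\le e^{\epsilon\|x-x'\|}\,p(z\mid x')$$

for all $z,x,x'$. The *least entropy* $H^*_\tau(\epsilon)$ is the infimum of $H(x\mid z)$ over these mechanisms.

Let $\xi$ be the trajectory obtained with $u=0$. It is a nondegenerate Gaussian vector.

**Lemma 16:** For every feedback law, $H^*_\tau(\epsilon)$ is the value of Problem 1 for $X=\xi$.

**Proof:** By linearity, $x=\xi+\eta(z)$, where the component of $\eta(z)$ at time $t$ depends only on reports before $t$. Hence $H(x\mid z)=H(\xi\mid z)$. The density of $z$ given $\xi$ is $p(z\mid\xi+\eta(z))$, which is $\epsilon$-differentially private in $\xi$.

Conversely, any mechanism for $\xi$ can be implemented by sending constant reports before time $\tau-1$ and then applying it to $x-\eta(z)$. $\blacksquare$

## V. ENTROPY ANALYSIS

The *adjoint channel* is the system

$$\lambda(t)=A^T\lambda(t+1)+v(t),\qquad\lambda(\tau)=0,\qquad y(t)=\Omega_t^{1/2}\lambda(t)+Z(t),\tag{11}$$

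for $0\le t<\tau$, with independent standard Gaussian $Z(t)$. Let $C_\tau(\epsilon)$ be the supremum of $I(v;y)$ over random input sequences with $\|v\|_*\le\epsilon$.

**Theorem 17:** For every system of Section IV, every feedback law, horizon and trajectory seminorm, and every $\epsilon>0$,

$$H(\xi)-C_\tau(\kappa\epsilon)\le H^*_\tau(\epsilon)\le H(\xi)-C_\tau(\epsilon/10).$$

**Proof:** Write $\xi(t)-\mathbb E\xi(t)=\sum_{s\le t}A^{t-s}\Omega_s^{1/2}g(s)$ with $g$ standard Gaussian, and denote this map by $G^T$. Its transpose is

$$(Gv)(s)=\Omega_s^{1/2}\sum_{t\ge s}(A^T)^{t-s}v(t)=\Omega_s^{1/2}\lambda(s).$$

So (11) is the dual channel. Apply Lemma 16 and Theorem 11. $\blacksquare$

For the norm $\sum_t\|x(t)\|_1$ we can pass to the infinite horizon. Put

$$\Pi(\omega)=(I-Ae^{i\omega})^*\,\Omega^{-1}(I-Ae^{i\omega}),$$

$$\mathcal V(\epsilon)=\sup_Q\ \frac1{4\pi}\int_{-\pi}^{\pi}\ln\det\big(\Pi(\omega)+Q(\omega)\big)\,d\omega.\tag{12}$$

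The supremum is over Hermitian $Q(\omega)\succeq0$ with $\frac1{2\pi}\int Q_{jj}(\omega)\,d\omega\le\epsilon^2$ for each $j$. For $n=1$, the optimizer is the water-filling solution $Q=(\nu-\Pi)_+$, with the level $\nu$ fixed by the constraint.

**Theorem 18:** For the norm $\sum_t\|x(t)\|_1$, every system of Section IV and every $\epsilon>0$,

$$\tfrac n2\ln(2\pi e)-\mathcal V(\epsilon)\le\liminf_{\tau\to\infty}\frac{H^*_\tau(\epsilon)}\tau\le\limsup_{\tau\to\infty}\frac{H^*_\tau(\epsilon)}\tau\le\tfrac n2\ln(2\pi e)-\mathcal V(\epsilon/21).$$

**Proof:** Let $\Sigma_\tau=\mathrm{Cov}\,\xi$. By Lemma 16 and Theorem 14, it suffices to show that, for each $\epsilon$,

$$\frac1{2\tau}\max_{Q\succeq0,\ Q_{jj}\le\epsilon^2}\ln\det(\Sigma_\tau^{-1}+Q)\longrightarrow\mathcal V(\epsilon).$$

In this problem and in those below, replacing $Q$ by $(1-\delta)Q+\delta\epsilon^2I$ preserves feasibility. It lowers the normalized objective by at most $-\frac n2\ln(1-\delta)$. So in comparing values we may assume $Q\succeq\delta\epsilon^2I$, and let $\delta\to0$ last.

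The matrix $\Sigma_\tau^{-1}$ is block tridiagonal. It differs from the block circulant matrix with symbol $\Pi$ only in four corner blocks, which do not depend on $\tau$. Replacing it by the circulant therefore changes the objective by $O_\delta(1/\tau)$.

By concavity, we may allow Hermitian $Q$, since taking the real part does not lower the objective. For the same reason we may average $Q$ over cyclic shifts. The discrete Fourier transform then gives (12), with $\Pi$ replaced by the step function that samples it on $\tau$ equal arcs. These step functions converge uniformly to $\Pi$, which proves the limit. $\blacksquare$

**Remark 19:** Independent noise can be far from entropy-minimizing. Take the scalar random walk, with $A=\Omega=1$ and $\Pi(\omega)=2-2\cos\omega$. As $\epsilon\to0$, the water level satisfies $\frac2{3\pi}\nu^{3/2}\sim\epsilon^2$, and $\mathcal V(\epsilon)\sim\sqrt\nu/\pi$. So the largest entropy reduction per step is $\Theta(\epsilon^{2/3})$.

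If each sample is instead perturbed independently, then $Q$ in (10) is diagonal. The asymptotic reduction per step is at most

$$\frac1{4\pi}\int_{-\pi}^{\pi}\ln(\Pi(\omega)+\epsilon^2)\,d\omega=\operatorname{arsinh}(\epsilon/2)\le\epsilon/2.$$

## VI. CONCLUSION

For Gaussian data and any seminorm, the largest entropy reduction allowed by metric differential privacy is the capacity of a dual Gaussian channel, up to a universal factor in $\epsilon$. A sequence of exponential mechanisms attains it in this sense. For a linear Gaussian feedback system the dual channel is the adjoint system, and for the $\ell_1$-norm the least entropy rate is given by water-filling, up to a factor 21 in $\epsilon$.

We have not determined the best constants or treated non-Gaussian disturbances. We make no claim that the mechanism is computationally efficient, or that its delayed report gives good control performance.
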